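# What a self-consistent ranking of generalized tournaments must remember

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency asks that a player with better results against stronger opponents be ranked higher. It is known to conflict with scoring the rounds of a tournament separately and with order preservation. We determine exactly how much of a tournament a self-consistent scoring method can forget.

Call a tournament balanced if all players have played equally many matches. Suppose that there are at least five players, and that two balanced tournaments lead to the same ranking, ties included, after every balanced continuation. We prove that they have the same row sums and that their schedules differ by complete round robins. No axiom other than self-consistency is needed. The result is best possible: row sum with iterated Buchholz tie-breaks requires no further information, and the statement is false for four players.

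We also consider seasons of two balanced halves with $m\ge2$ matches per player in each, where every match is won, drawn or lost. For $n\ge10$ players, the shortest summary of the first half that allows a self-consistent final ranking has $\Theta\big(n\log\binom{n+m}{m}\big)$ bits.

***JEL* classification:** C44, D71

***MSC* class:** 91B14, 68Q11

## 1 Introduction

In a round-robin league ranked by points, a match can be forgotten once it has been entered in the table. This is no longer so if players meet different opponents and the strength of these opponents counts. We ask what has to be kept from the matches already played so that the final ranking can be computed, whatever happens later.

The role of the opponents is formalized by *self-consistency* (Chebotarev and Shamis, 1997). Earlier results show that certain short records are inadequate. Chebotarev and Shamis (1999, Proposition 1) rule out anonymous and neutral procedures based on individual scores, using the stronger axiom of self-consistent monotonicity. Csató (2019b, Proposition 3.1) does so using self-consistency. He also proves, with four players, that the axiom contradicts the *order preservation* of González-Díaz et al. (2014): even if two equally long halves of a season agree on the order of two players, the whole season cannot always follow them (Csató, 2019b, Theorem 4.1). A related impossibility concerns independence of irrelevant matches (Csató, 2019a).

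These results leave open whether a somewhat richer record, such as a few counters per player, might be enough. The generalized row sum (Chebotarev, 1994) and least squares methods are self-consistent (Chebotarev and Shamis, 1998), but they use the whole schedule besides the row sums. We are not aware of an earlier lower bound on the information that a self-consistent method needs.

The language for the question comes from voting theory. Chevaleyre et al. (2009) call two profiles equivalent if no further votes can separate them, and measure the *compilation complexity* of a rule by counting the equivalence classes. Xia and Conitzer (2010) also treat the case where the number of further votes is known; see Chevaleyre et al. (2026) for recent work. We borrow these notions, and minimize over all methods that satisfy an axiom.

Our main result, Theorem 4.1, solves this problem for balanced tournaments with $n\ge5$ players. Every self-consistent scoring method has to retain the exact row sums, and the exact schedule up to complete round robins. One such method needs nothing else. Thus, on this domain, the theorem describes all records of past matches that are incompatible with self-consistency. For example, if matches are won, drawn or lost, then exactly $\binom n2-1$ additive integer counters are required. Four players, the size of the examples in Csató (2019b), are a true exception.

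The continuations used in Theorem 4.1 may be long. Theorem 5.1 therefore treats two halves of equal length, as in order preservation, and finds the optimal size of the record up to a constant factor for $n\ge10$ and win–draw–loss results. If each half has about $n$ matches per player, then $\Theta(n^2)$ bits are needed, whereas a ranking or a table of points takes $O(n\log n)$.

Section 2 gives the definitions. Section 3 presents the method that attains our bounds. Section 4 proves the main theorem and discusses the exception. Section 5 derives the quantitative results, and Section 6 concludes.

## 2 The ranking problem and its summaries

### 2.1 Ranking problems and scoring methods

Let $N=\{1,\dots,n\}$ be the set of players, $n\ge3$. Fix a scale $\Lambda\in\{\mathbb R,\mathbb Z\}$. The result of a single match is a number in $\Lambda\cap[-1,1]$. The choice $\Lambda=\mathbb R$ gives the model of Csató (2019b), while $\Lambda=\mathbb Z$ allows only wins, draws and losses. Statements hold for both scales unless one is specified.

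A *ranking problem* is a pair $P=(R,M)$. The *matches matrix*, or schedule, $M$ is symmetric, with nonnegative integer entries and zero diagonal. The *results matrix* $R$ is skew-symmetric, with $r_{ij}\in\Lambda$ and $|r_{ij}|\le m_{ij}$. Ranking problems are added entrywise. The vector of *row sums* is $s(P)=R\mathbf 1$, and its entries add up to zero. For $T\subseteq N$ we write $m_{iT}=\sum_{k\in T}m_{ik}$, and similarly for other matrices.

A ranking problem is *balanced of length $m$* if $M\mathbf 1=m\mathbf 1$. The set of such problems is $\mathcal B_m$, which is nonempty exactly when $nm$ is even. Let $\mathcal B=\bigcup_{m\ge0}\mathcal B_m$. We denote by $K$ the schedule of a single round robin, whose off-diagonal entries are all 1, and by $Z=(O,K)$ the round robin in which every match is drawn.

A *scoring method* $f$ assigns a vector $f(P)\in\mathbb R^n$ to each ranking problem. The *ranking* of $P$ is the weak order in which $i\succeq j$ if $f_i(P)\ge f_j(P)$.

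### 2.2 Self-consistency

A *round* is a ranking problem with $m_{ij}\le1$ for all $i,j$. As in Csató (2019b), a player may have any number of opponents in a round. A scoring method sees only the sum of the rounds, so the following axiom applies to every way of writing a problem as such a sum.

**Definition 2.1.** *Favourable round*: Fix a weak order $\succeq$ and two players $i\ne j$. A round is *favourable* for $(i,j)$ if there is a bijection $h$ from the opponents of $i$ onto the opponents of $j$ in that round such that $r_{ik}\ge r_{jh(k)}$ and $k\succeq h(k)$ for every opponent $k$ of $i$. It is *strictly favourable* if, in addition, one of these comparisons is strict.

**Axiom 2.1.** *Self-consistency* ($SC$): A scoring method is *self-consistent* if the following holds for every ranking problem $P$, its ranking $\succeq$, and all $i\ne j$. If $P$ is a sum of rounds favourable for $(i,j)$, then $i\succeq j$. If one of these rounds is strictly favourable, then $i\succ j$.

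Our lower bounds use the axiom only for balanced problems.

### 2.3 Interchangeability and summaries

**Definition 2.2.** *Interchangeability*: Problems $P,P'\in\mathcal B$ are *interchangeable* under $f$ if $P+Q$ and $P'+Q$ have the same ranking for every $Q\in\mathcal B$.

**Definition 2.3.** *Summary*: A map $\varphi$ from $\mathcal B_m$ to any set is a *summary* for $f$ if the ranking of $P+Q$ is determined by $\varphi(P)$ and $Q$, for all $P\in\mathcal B_m$ and $Q\in\mathcal B$. It is a *half-season summary* if this holds for all $P,Q\in\mathcal B_m$. The *size* of $\varphi$ is the binary logarithm of the number of its values.

So $\varphi$ is a summary exactly when problems with the same value are interchangeable.

## 3 A method that needs only row sums and the schedule

The Buchholz tie-break of Swiss-system tournaments adds up the points of a player's opponents. It can be applied repeatedly.

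**Definition 3.1.** *Iterated Buchholz method*: For $P=(R,M)$ and $s=s(P)$, order the players lexicographically by the sequences
$$w_i=\big(s_i,\,(Ms)_i,\,(M^2s)_i,\dots\big).$$
The score of a player is the number of players with a smaller sequence.

By the Cayley–Hamilton theorem, the first $n$ terms decide. We claim no novelty for this method. On a balanced problem it gives the generalized row sum ranking of Chebotarev (1994) for all sufficiently small positive values of the parameter.

**Proposition 3.1.** *The iterated Buchholz method is self-consistent. Two balanced problems $P=(R,M)$ and $P'=(R',M')$ are interchangeable under it whenever*
$$s(P)=s(P')\quad\text{and}\quad M-M'=tK\ \text{ for some } t\in\mathbb Z. \tag{1}$$

*Proof.* Let $P$ be a sum of rounds favourable for $(i,j)$. Then $s_i\ge s_j$, and the inequality is strict if some comparison of results is strict. Deleting the first term of $w_i$ leaves $\sum_k m_{ik}w_k$. The lexicographic order is compatible with addition, so the bijections give $\sum_k m_{ik}w_k\ge\sum_k m_{jk}w_k$, strictly if some comparison of opponents is strict. This proves $SC$.

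Now let $M$ be balanced. It maps the space of vectors with zero sum into itself, and $K$ acts on this space as $-I$. Hence $(M-tK)^ks=(M+tI)^ks$. This vector is $M^ks$ plus a linear combination of $s,\dots,M^{k-1}s$. The first nonzero term of $w_i-w_j$, if there is one, is therefore the same for $M$ and $M-tK$. So balanced problems satisfying (1) have the same ranking. Finally, (1) is preserved when $Q$ is added to both problems. ∎

## 4 The case of an arbitrary self-consistent method

Throughout this section, $f$ is a self-consistent scoring method. We aim at the converse of Proposition 3.1.

The difficulty is that $SC$ is silent about most pairs of players, so a change of schedule might be hidden by a simultaneous change of results. We will construct three problems that must share a ranking, and combine what the axiom says about each.

### 4.1 Two consequences of self-consistency

Players $i$ and $j$ are *twins* if $r_{ij}=0$, and $r_{ik}=r_{jk}$ and $m_{ik}=m_{jk}$ for all $k\ne i,j$. Arguments of the following kind appear in Csató (2019b).

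**Lemma 4.1.** *A problem in which $i$ and $j$ are twins is a sum of rounds that are favourable for $(i,j)$ under every weak order with $j\succeq i$. Consequently, twins are tied under $f$.*

*Proof.* The problem splits into rounds of three kinds: a draw between $i$ and $j$; two matches in which $i$ and $j$ obtain the same result against the same opponent; and a single match involving neither of them. All are favourable if $j\succeq i$. Hence $j\succeq i$ implies $i\succeq j$ in the ranking given by $f$. The reverse implication holds by symmetry. ∎

A *signed problem* is a pair $(R,M)$ in which $R$ is skew-symmetric with entries in $\Lambda$, and $M$ is a symmetric integer matrix with zero diagonal and constant row sums. If $C$ is a signed problem, then $C+cZ\in\mathcal B$ for all large integers $c$.

**Lemma 4.2.** *Let $C$ be a signed problem. For all sufficiently large integers $c$, the problem $C+cZ=(R,M)$ and its ranking $\succeq$ have the following property.*

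*Let $i\neq j$, and split $N\setminus\{i,j\}$ into disjoint sets $T$ and $U$ with $U\ne\emptyset$. Put*
$$\mu=m_{iT}-m_{jT},\qquad \rho=r_{iT}-r_{jT},\qquad \sigma=s_i-s_j .$$
*Assume that*

1. *the players of $T$ are tied with each other, and so are the players of $U$;*
2. *$j\succeq u\succeq i$ for $u\in U$;*
3. *$\sigma\ge0$ and $|\rho|\le|\mu|$;*
4. *$T$ is ranked strictly above $U$ if $\mu>0$, and strictly below $U$ if $\mu<0$.*

*Then $i\sim j$ and $\mu=\sigma=0$. In particular, if all players are tied, then $s(C+cZ)=\mathbf 0$.*

*Proof.* Fix $u\in U$. For $t\in\Lambda\cap[-1,1]$, the following rounds are favourable for $(i,j)$.

- $F(k,\ell,t)$, where $k,\ell\in T\cup U$ and $k\succeq\ell$, has two matches, with results $r_{ik}=r_{j\ell}=t$. It is strictly favourable if $k\succ\ell$.
- $G(t)$ has three matches, with results $r_{ij}=r_{ju}=r_{ui}=t$. Take $h(j)=u$ and $h(u)=i$. The paired results are equal, and assumption 2 compares the opponents.
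- $H(t)$, where $t>0$, has two matches, with results $r_{iu}=t$ and $r_{ju}=0$. It is strictly favourable.

We subtract such rounds until $i$ and $j$ become twins. In the current remainder, let $x_k=m_{ik}-m_{jk}$ and $y_k=r_{ik}-r_{jk}$ for $k\in T\cup U$. Players $i$ and $j$ have equally many matches at the start and in each subtracted round. So at every stage
$$\sum_k x_k=0,\qquad \sum_k y_k+2r_{ij}=s_i-s_j. \tag{2}$$
Rounds of types $F$ and $G$ do not change $s_i-s_j$.

*a)* If $\mu\ne0$, choose $z\in T$ and write $\rho$ as a sum of $|\mu|$ numbers $t\in\Lambda\cap[-1,1]$. For each of them, subtract $F(z,u,t)$ if $\mu>0$, and $F(u,z,-t)$ if $\mu<0$. These rounds are strictly favourable by assumption 4. Now $x$ and $y$ both sum to zero over $T$. If $\mu=0$, this was true already.

*b)* Subtract rounds $G(t)$ whose parameters add up to $r_{ij}$. If $\sigma>0$, also subtract rounds $H(t)$ whose parameters add up to $\sigma$. Now $r_{ij}=0$ and $s_i=s_j$. The coordinates in $T$ have not changed in this step, so by (2), $x$ and $y$ also sum to zero over $U$.

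*c)* Let $k$ and $\ell$ both lie in $T$ or both in $U$, so that $k\sim\ell$. Subtracting $F(k,\ell,0)$ moves one unit from $x_k$ to $x_\ell$ and leaves $y$ unchanged. Subtracting both $F(k,\ell,t)$ and $F(\ell,k,0)$ moves the amount $t$ from $y_k$ to $y_\ell$ and leaves $x$ unchanged. Finitely many such steps give $x=y=\mathbf 0$.

The list of subtracted rounds depends on $C,i,j,T,U$, but not on $c$. There are finitely many choices of $i,j,T,U$. So for all large $c$, the remainder is a ranking problem in every case, and $i$ and $j$ are twins in it.

Since $j\succeq i$, Lemma 4.1 splits the remainder into favourable rounds. Applied to $C+cZ$, self-consistency gives $i\succeq j$, strictly if $\mu\ne0$ or $\sigma>0$. As $j\succeq i$, the first conclusion follows.

If all players are tied, take $T=\emptyset$ and any pair with $s_i\ge s_j$. Then $s_i=s_j$, so all row sums are equal, and hence zero. ∎

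### 4.2 The difference of interchangeable problems

Fix interchangeable problems $P=(R,M)$ and $P'=(R',M')$. Their difference is the signed problem
$$\Delta=(E,D)=(R-R',\,M-M').$$

**Lemma 4.3.** *Let $C$ be a signed problem and $L$ a positive integer. For all sufficiently large $c$, the problems $C+t\Delta+cZ$ with $t\in\mathbb Z$, $|t|\le L$, have the same ranking. Furthermore, $E\mathbf 1=\mathbf 0$.*

*Proof.* For large $c$, each $Q_t=C+t\Delta+cZ-P'$ with $|t|\le L$ belongs to $\mathcal B$. The problems with indices $t$ and $t+1$ are $P'+Q_t$ and $P+Q_t$, so their rankings agree.

Any two players are twins in $cZ$, so all players are tied there. By the first statement, the same holds in $\Delta+cZ$ for large $c$. Lemma 4.2 gives $E\mathbf 1=\mathbf 0$. ∎

The next lemma is the main step.

**Lemma 4.4.** *For every $T\subset N$ with $1\le|T|\le n-3$, there is a real number $\kappa_T$ such that $d_{kT}-\kappa_Te_{kT}$ has the same value for all $k\notin T$.*

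*Proof.* Put $v_k=(d_{kT},e_{kT})\in\mathbb R^2$ for $k\notin T$. Fix $a\notin T$ and let $S=N\setminus(T\cup\{a\})$, so $|S|\ge2$. Let $V$ be the real span of the vectors $v_k-v_a$, $k\in S$.

If $(1,0)\notin V$, then some linear functional vanishes on $V$ and equals 1 at $(1,0)$, which is the assertion. So assume that $(1,0)\in V$. We derive a contradiction.

Since $\dim V\le2$, there are distinct $i,j\in S$ such that $(1,0)$ is a linear combination of $v_i-v_a$ and $v_j-v_a$. Approximate the coefficients by rationals and multiply them by a suitable positive integer. This gives integers $\alpha,\beta$, both divisible by $n!$, such that
$$(\mu,\rho):=\alpha(v_i-v_a)-\beta(v_j-v_a)\quad\text{satisfies}\quad|\rho|<\mu. \tag{3}$$
Write $(x,y)=\alpha(v_i-v_a)$.

Define a signed problem $C$ as follows. The number of matches is $x/|T|$ for each pair inside $T\cup\{a\}$, it is $x/(|S|-1)$ for each pair inside $S$, and it is zero for all other pairs. Every row of this matrix sums to $x$. The results inside $S$ and inside $T$ are zero. For $k\in S$ and $z\in T$, they are
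$$r_{kz}=\gamma,\qquad r_{az}=\gamma+\frac{y}{|T|},\qquad r_{ka}=\frac{y}{|S|+1}.$$
All players of $S\cup\{a\}$ then have the row sum $\gamma|T|+y/(|S|+1)$. Choose $\gamma\in\{0,1\}$ so that this number is nonzero. The divisibility of $\alpha$ ensures that the entries are integers where required.

Consider $C_t=C+t\Delta+cZ$ for $t\in\{0,\alpha,\beta\}$. Take $c$ so large that Lemma 4.2 applies to all three problems and, by Lemma 4.3, they have a common ranking $\succeq$. They also have the same row sums, because $E\mathbf 1=\mathbf 0$. For $k\in S$, the entries of $C_t$ satisfy
$$(m_{aT}-m_{kT},\ r_{aT}-r_{kT})=\alpha(v_i-v_a)-t(v_k-v_a). \tag{4}$$

*I. The problem $C_0$.* Any two players of $S$ are twins, and so are any two players of $T$. By Lemma 4.1, each of the two sets consists of tied players.

*II. The problem $C_\alpha$.* For $k=i$, the vector (4) is zero, and $s_a=s_i$. Apply Lemma 4.2 to the players $a$ and $i$, with the weakly lower ranked one first, and with $U=S\setminus\{i\}$. Assumption 2 holds since the players of $U$ are tied with $i$. We obtain $a\sim i$, so all of $S\cup\{a\}$ is tied.

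The row sums are not all zero. By the last statement of Lemma 4.2, $T$ is therefore ranked strictly above or strictly below $S\cup\{a\}$.

*III. The problem $C_\beta$.* For $k=j$, the vector (4) is $(\mu,\rho)$, and $s_a=s_j$. Apply Lemma 4.2 with $U=S\setminus\{j\}$, to the ordered pair $(a,j)$ if $T$ is above $S$, and to $(j,a)$ otherwise. All assumptions hold by (3) and part II. The lemma gives $\mu=0$, contradicting (3). ∎

### 4.3 The main result

**Theorem 4.1.** *Let $n\ge5$, and let $P=(R,M)$ and $P'=(R',M')$ be balanced. The following are equivalent:*

1. *$P$ and $P'$ are interchangeable under some self-consistent scoring method;*
2. *$s(P)=s(P')$, and $M-M'$ is an integer multiple of $K$;*
3. *$P$ and $P'$ are interchangeable under the iterated Buchholz method.*

*Proof.* Proposition 3.1 gives $2\Rightarrow3\Rightarrow1$. Assume statement 1. Lemma 4.3 gives $s(P)=s(P')$.

Subtract a rational multiple of $K$ from $D$ so that its row sums vanish, and call the result $D$ again. This changes $d_{kT}$ by the same amount for all $k\notin T$, so the conclusion of Lemma 4.4 remains valid. All row and column sums of $D$ and $E$ are now zero. It suffices to prove $D=O$, since $M-M'$ is then a multiple of $K$ with integer entries.

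*I. Sets of one player.* Apply Lemma 4.4 to $T=\{z\}$, and write $\kappa_z$ for its coefficient. The numbers $d_{kz}-\kappa_ze_{kz}$, $k\ne z$, are equal and add up to zero. Hence
$$d_{kz}=\kappa_ze_{kz}\quad\text{for all }k,z. \tag{5}$$
Since $D$ is symmetric and $E$ is skew-symmetric, it follows that
$$e_{kz}\ne0\ \Longrightarrow\ \kappa_k=-\kappa_z. \tag{6}$$

*II. Sets of two players.* Suppose that $d_{pq}\ne0$. By (5) and (6), $e_{pq}\ne0$, $\kappa:=\kappa_q\ne0$ and $\kappa_p=-\kappa$. Define the disjoint sets
$$N_-=\{k:\kappa_k=-\kappa\}\ni p,\qquad N_+=\{k:\kappa_k=\kappa\}\ni q.$$
As $n\ge5$, Lemma 4.4 applies to $T=\{p,q\}$. Together with (5), it gives numbers $\theta$ and $b$ such that
$$(\kappa-\theta)e_{kq}-(\kappa+\theta)e_{kp}=b\quad\text{for all }k\ne p,q. \tag{7}$$
Over these $k$, the entries $e_{kq}$ add up to $-e_{pq}$, and the entries $e_{kp}$ add up to $e_{pq}$. Summing (7) gives $(n-2)b=-2\kappa e_{pq}$, so $b\ne0$. This has two consequences.

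*a)* Every $k\ne p,q$ has $e_{kq}\ne0$ or $e_{kp}\ne0$. By (6), $N=N_-\cup N_+$.

*b)* If $k\in N_-\setminus\{p\}$, then $e_{kp}=0$ by (6). By (7) and (5), $d_{kq}$ has the same nonzero value for all $k\in N_-\setminus\{p\}$.

*III. The contradiction.* By *a)*, one of the two sets has at least three elements. Exchanging $p$ and $q$ if necessary, assume that it is $N_-$. Choose $p'\in N_-\setminus\{p\}$. By *b)*, $d_{p'q}\ne0$, so part II also applies to $(p',q)$, with the same sets $N_-$ and $N_+$.

Thus $d_{kq}$ is constant both on $N_-\setminus\{p\}$ and on $N_-\setminus\{p'\}$. These sets intersect, so $d_{kq}=d_{pq}$ for all $k\in N_-$. By (5) and (6), $d_{kq}=0$ for $k\in N_+$. Column $q$ of $D$ therefore has the sum $|N_-|\,d_{pq}\ne0$, a contradiction. ∎

In particular, two balanced tournaments of equal length with different schedules are never interchangeable if $n\ge5$, whatever their results.

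### 4.4 The exception of four players

For $n=3$, every balanced schedule is a multiple of $K$, so the equivalence follows from Lemma 4.3 and Proposition 3.1. For $n=4$, results can compensate for a change of schedule.

**Example 4.1.** In $P$, player 1 beats 2, player 2 beats 3, player 3 beats 4, and player 4 beats 1. In addition, the pairs $\{1,2\}$ and $\{3,4\}$ each draw once. In $P'$, the four wins are reversed, and the draws are played by $\{2,3\}$ and $\{1,4\}$. Both problems belong to $\mathcal B_3$, and their schedules differ.

**Proposition 4.1.** *For $n=4$, there is a self-consistent scoring method under which the problems of Example 4.1 are interchangeable.*

*Proof.* Use the iterated Buchholz method on unbalanced problems. On a balanced problem, rank by row sums and treat ties as follows.

If a single player has the highest row sum, call this player $z$ and put $\varepsilon=1$. Otherwise, if a single player has the lowest row sum, call this player $z$ and put $\varepsilon=-1$. In both cases, break ties in favour of the larger value of
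$$b_i=\varepsilon\Big(m_{iz}-\frac{(-1)^z}{2}\,r_{iz}\Big).$$
If there is no such $z$, leave the ties unbroken.

The difference $P-P'=(E,D)$ has $d_{12}=d_{34}=1$, $d_{23}=d_{14}=-1$ and $e_{12}=e_{23}=e_{34}=e_{41}=2$, and it vanishes on the pairs $\{1,3\}$ and $\{2,4\}$. Thus $E\mathbf 1=\mathbf 0$ and $d_{iz}=(-1)^ze_{iz}/2$ for all $i,z$. So $P+Q$ and $P'+Q$ have the same row sums and tie-break values for every $Q\in\mathcal B$.

To check $SC$, let a balanced problem be a sum of rounds favourable for $(i,j)$. Then $s_i\ge s_j$, and we are done if $s_i>s_j$. So assume $s_i=s_j$, in which case all paired results are equal. If the opponents of $i$ and of $j$ have the same total score, counted with multiplicity, then no round is strictly favourable.

*I. There is no player $z$.* Either all four players are tied, or they form two tied pairs, one of which is $\{i,j\}$. In both cases $i\sim j$, and their opponents have the same total score.

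*II. The player $z$ exists.* Then $z\ne i,j$. If $\varepsilon=1$, then $z$ is alone at the top, so each match of $j$ against $z$ is paired with a match of $i$ against $z$. If $\varepsilon=-1$, each match of $i$ against $z$ is paired with a match of $j$ against $z$. In both cases,
$$\mu:=\varepsilon(m_{iz}-m_{jz})\ge|r_{iz}-r_{jz}|,$$
so $b_i-b_j\ge\mu/2$. If $\mu>0$, then $i\succ j$.

If $\mu=0$, then $b_i=b_j$ and $i\sim j$. Since the problem is balanced, $i$ and $j$ also meet the fourth player equally often. Their opponents therefore have the same total score. ∎

## 5 The size of a summary

### 5.1 Continuations of arbitrary length

We first return to the two situations studied by Csató (2019b). The first is the separate evaluation of rounds. Call a round a *pairing* if every player has exactly one opponent in it.

**Corollary 5.1.** *Let $n\ge6$ be even. Suppose that a self-consistent scoring method satisfies*
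$$f(P_1+\dots+P_k)=\delta\big(\phi(P_1),\dots,\phi(P_k)\big)$$
*for all sequences of rounds, where $\phi$ and $\delta$ are arbitrary maps. Then $\phi$ is injective on pairings.*

*Proof.* Pairings with the same value of $\phi$ are interchangeable. Both have length 1, so by Theorem 4.1 they have the same schedule and row sums. In a pairing, the row sums are the results. ∎

Such a method has to encode each pairing without any loss, whether or not it is neutral.

The second situation is the addition of tournaments. *Strong order preservation* is the version of order preservation with no condition on the numbers of matches. It implies that adding a problem in which all players are tied leaves every ranking unchanged.

**Corollary 5.2.** *Let $n\ge5$, let $f$ be self-consistent, and let $P\in\mathcal B$ have a schedule that is not a multiple of $K$. Then $Q$ and $P+Q$ have different rankings for some $Q\in\mathcal B$.*

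*Proof.* By Theorem 4.1, $P$ is not interchangeable with the problem without matches. ∎

So every such $P$ in which $f$ ties all players takes part in a violation of strong order preservation.

We now count. A *system of $k$ counters* for $f$ is a map $\varphi:\mathcal B\to\mathbb Z^k$ such that $\varphi(P+Q)=\varphi(P)+\varphi(Q)$ and $\varphi(P)$ determines the ranking of $P$. Ranking by row sums alone needs $n-1$ counters.

**Corollary 5.3.** *Let $n\ge5$ and $\Lambda=\mathbb Z$, and take minima over all self-consistent scoring methods.*

1. *The least number of counters is $\binom n2-1$.*
2. *The least number of values of a summary on $\mathcal B_m$ is the number of distinct pairs $(M,s)$ that occur in $\mathcal B_m$. For fixed $n$ and $m\to\infty$ with $nm$ even, the least size is $\big(\binom n2-1\big)\log_2m+O(1)$.*

*Proof.* Write $\nu=\binom n2$. The $n$ row sums are independent linear functionals on the symmetric matrices with zero diagonal. Hence the matrices with zero row sums form a space of dimension $\nu-n$, and those with constant row sums form a space of dimension $\nu-n+1$.

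1\. Every signed problem is a difference of two balanced problems. A system of counters thus extends to a homomorphism on the group of signed problems, which has rank $2\nu-n+1$. Problems with equal counters are interchangeable. By Theorem 4.1, the kernel lies in
$$\{(E,D):E\mathbf 1=\mathbf 0,\ D\in\mathbb ZK\},$$
a group of rank $\nu-n+2$. Therefore $k\ge\nu-1$.

Conversely, $n-1$ row sums and a suitable choice of $\nu-n$ differences $m_{ij}-m_{12}$ determine $s$, and determine $M$ up to a multiple of $K$. They suffice by Proposition 3.1.

2\. The exact statement is Theorem 4.1 for problems of equal length. The dimension count shows that there are at most $(m+1)^{\nu-n}(2m+1)^{n-1}$ pairs $(M,s)$.

For the reverse estimate, take $2\lfloor m/(2n-2)\rfloor$ round robins and complete them to a balanced schedule of length $m$. Add any symmetric integer matrix with zero diagonal, zero row sums, and entries of absolute value at most $m/(4n)$. There are $\Omega(m^{\nu-n})$ such matrices. Choose $r_{1n},\dots,r_{n-1,n}$ freely within the same bound, and let the other pairs have result zero. For large $m$, this gives members of $\mathcal B_m$ with $\Omega(m^{\nu-1})$ distinct pairs $(M,s)$. ∎

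### 5.2 Two halves of equal length

A continuation that is only as long as the first half might conceivably allow a very short summary. The next result excludes this. Its proof is a fooling-set argument in the sense of communication complexity.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge10$ and $m\ge2$ with $nm$ even. Every half-season summary on $\mathcal B_m$ for a self-consistent scoring method has size at least*
$$c_0\,n\log_2\binom{n+m}{m},$$
*even when restricted to first halves in which all matches are drawn. If $\Lambda=\mathbb Z$, the iterated Buchholz method has a summary of size at most $2n\log_2\binom{n+m}{m}$.*

*Proof.* For the upper bound, record $M$ and $s$. Each row of $M$ has at most $\binom{n+m}{m}$ possible values. Each $s_i$ has at most $2m+1\le\binom{n+m}{m}$.

*I. The construction.* Write $n=4q+r$ with $q\ge2$ and $r\in\{0,2,3,5\}$. Set $r$ players aside. In each half, they play a fixed balanced schedule of length $m$ among themselves, with all matches drawn. This is possible because $m$ is even if $r$ is odd. Name the other players $u^+$ and $u^-$ for $u=1,\dots,2q$.

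Let $\mathcal A$ be the set of balanced schedules $A=[a_{uw}]$ of length $m-1$ on $\{1,\dots,2q\}$. For $A\in\mathcal A$ and an index $v$, define two members of $\mathcal B_m$.

- In $P_A$, for all $u\ne w$, players $u^+$ and $w^+$ draw $a_{uw}$ times, and so do $u^-$ and $w^-$. Each pair $u^+,u^-$ draws once.
- In $Q_{A,v}$, for all $u\ne w$, players $u^+$ and $w^-$ draw $a_{uw}$ times. Each pair $u^+,u^-$ meets once. These matches are drawn, except that $v^+$ beats $v^-$ with result 1.

*II. The problems $P_A$ have different summaries.* Suppose that $A\ne A'$, but $P_A$ and $P_{A'}$ have the same half-season summary. Since $A$ and $A'$ have equal row sums, $a'_{uv}>a_{uv}$ for some $u\ne v$. Put $Q=Q_{A,v}$. Then $P_A+Q$ and $P_{A'}+Q$ have a common ranking $\succeq$.

In $P_A+Q$, the players $w^+$ and $w^-$ are twins for every $w\ne v$, so $w^+\sim w^-$. The players $v^+$ and $v^-$ become twins when the single win is removed. If $v^-\succeq v^+$, this win is a strictly favourable round for $(v^+,v^-)$. Lemma 4.1 and $SC$ would then give $v^+\succ v^-$, a contradiction. Hence $v^+\succ v^-$.

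In $P_{A'}+Q$, all matches of $u^+$ and $u^-$ are drawn. For each $w\ne u$, the numbers of matches are as follows.

| | against $w^+$ | against $w^-$ |
|---|---|---|
| $u^+$ | $a'_{uw}$ | $a_{uw}$ |
| $u^-$ | $a_{uw}$ | $a'_{uw}$ |

For $w\ne v$, pair these matches of $u^+$ and $u^-$ arbitrarily; the opponents are tied. For $w=v$, first pair matches against the same opponent as far as possible. There remain $a'_{uv}-a_{uv}>0$ pairs in which $u^+$ meets $v^+$ and $u^-$ meets $v^-$.

Make each pair of matches a round, and make every other match a round of its own. The draws between $u^+$ and $u^-$ are favourable, since $u^+\sim u^-$. So all rounds are favourable for $(u^+,u^-)$, and at least one is strictly favourable. Then $SC$ gives $u^+\succ u^-$, a contradiction. The summary therefore takes at least $|\mathcal A|$ values.

*III. Counting.* Put $g=m-1$. Let $W(q,g)$ be the number of $q\times q$ nonnegative integer matrices with all row and column sums equal to $g$. Bipartite schedules show that $|\mathcal A|\ge W(q,g)$. The function $W$ is nondecreasing in both arguments, since one can append a diagonal entry or add the identity matrix. We use $4q\le n\le7q$, $g\le m\le2g$, and $\binom{a+b}{b}\le(3(a+b)/b)^b$.

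*a)* Let $g\le q/9$. Consider sums of $g$ permutation matrices. A matrix arises from at most $(g!)^q$ ordered sequences, because each row can be distributed among the summands in at most $g!$ ways. Thus
$$W(q,g)\ge\frac{(q!)^g}{(g!)^q}\ge\Big(\frac q{3g}\Big)^{qg}\ge\Big(\frac qg\Big)^{qg/2}.$$
On the other hand, $n\log\binom{n+m}{m}\le nm\log(3+3n/m)=O\big(qg\log(q/g)\big)$.

*b)* Let $g>q/9$. Put $k=\min\{\lfloor q/2\rfloor,g\}\ge q/9$ and $\ell=\lfloor g/k\rfloor\ge1$. Fill a $k\times k$ array with independently chosen blocks
$$\begin{pmatrix}x&\ell-x\\ \ell-x&x\end{pmatrix},\qquad x\in\{0,\dots,\ell\}.$$
This gives
$$W(q,g)\ge W(2k,k\ell)\ge(\ell+1)^{k^2}\ge\big(\max\{2,g/q\}\big)^{q^2/81}.$$
On the other hand, $n\log\binom{n+m}{m}\le n^2\log(3+3m/n)=O\big(q^2\log\max\{2,g/q\}\big)$.

In both cases the implied constants are absolute, which proves the lower bound. ∎

## 6 Conclusions

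On balanced tournaments with at least five players, a self-consistent scoring method can disregard only two things: changes of results that leave all row sums intact, and complete round robins in the schedule (Theorem 4.1). The iterated Buchholz method disregards both, so no stronger result of this kind is possible. With four players, a change of schedule can be offset by a cycle of wins (Proposition 4.1).

For an organizer who wants a self-consistent ranking, the table of points and the fixture list are an adequate record. A bounded number of additive integer statistics per player is inadequate in large tournaments (Corollary 5.3). Knowing that the second half will be as long as the first saves at most a constant factor in storage, in the win–draw–loss setting of Theorem 5.1.

Our bounds concern deterministic summaries from which the whole ranking, including its ties, can be recovered. We do not know how much can be saved if only the winners are required, or if a small probability of error is allowed. The exact answer for unbalanced tournaments is also open.
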